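\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\Pa}{\mathcal P^*}
\newcommand{\MCV}{\mathrm{MCV}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bg}{\bar\gamma}

\begin{document}
\begin{center}
{\Large\bfseries Error Rates and Signal Thresholds for\\ Prediction Weighted Maximum Frequency Selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small\noindent
The weighted maximum frequency (WMF) procedure of Liu and Rao tunes the adaptive LASSO and adaptive Elastic-Net by combining bootstrap model frequencies with cross-validation. Its existing consistency theorem gives no error rate, relies on coefficients that stay away from zero, and needs a weight exponent $\gamma>\varrho/(1-\varrho)$ when $p=n^\varrho$. We prove a finite sample bound for well-conditioned, delocalized designs and errors with more than two moments. With the residual bootstrap, $\gamma>\varrho$ suffices, and for large $\gamma$ all non-zero coefficients may be of order $\sqrt{\log n/n}$. For $\gamma\ge1$ and four moments, the error probability is at most $p/n$ up to logarithms. The main step is a bound on bootstrap frequencies that holds for all overfit models at once. For orthogonal designs with normal errors we also find the exact signal threshold of the procedure, which has three phases.
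\end{quotation}

\section{Introduction}

We observe
\begin{equation}
y=X\beta+\ve,
\end{equation}
where $X$ is a fixed $n\times p$ matrix with rows $x_i^T$, and the errors are i.i.d.\ with mean $0$ and variance $\sigma^2$. The goal is to find $\A=\{j:\beta_j\ne0\}$, whose size $p_0$ satisfies $1\le p_0<p$. Both $p$ and $p_0$ may grow with $n$. Put $\beta_{\min}=\min_{j\in\A}|\beta_j|$.

The adaptive LASSO \cite{zou} and adaptive Elastic-Net \cite{zz} recover $\A$ if their penalty is well chosen. One way to choose it is an information criterion \cite{wll,cc,ft}. Another rests on the instability of noise variables under resampling \cite{bach,mb}. Bach \cite{bach} intersected bootstrap LASSO supports; his bound for the paired bootstrap needs $n\gtrsim p^6$ and decays roughly as $n^{-1/2}$. Sun, Wang and Fang \cite{swf} maximized the agreement between half-samples. For diverging $p$ they assumed the required instability and verified it for the LASSO. The same authors combined stability with cross-validation for fixed $p$ \cite{fws}. The bootstrap of the adaptive LASSO at a prescribed penalty is studied in \cite{cl}.

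The work closest to ours is that of Liu and Rao \cite{lr}. Their WMF procedure takes the most frequent bootstrap model of each dimension and weights its frequency by cross-validated prediction error. Their Theorem 3 asserts consistency for $p=n^\varrho$, $\varrho<1$, when the exponent of the adaptive weights satisfies $\gamma>\varrho/(1-\varrho)$. The penalty sequence used in their argument exists only if $\beta_{\min}\gg p^{1/(2\gamma)}\sqrt{p/n}$, and their last step uses that omitted coefficients do not tend to zero. Fast convergence is supported by simulations, but the error probability is not bounded.

We obtain such a bound (Theorem \ref{t3}). It gives consistency when
\[
\gamma>\varrho,\qquad \beta_{\min}\ge C\sigma\,p_0^{1/(2\gamma)}\sqrt{\log n/n},
\]
and $n$ resamples are enough. Theorem \ref{t4} shows that the order $\sqrt{\log n/n}$ cannot be improved for this procedure, even for fixed $p$, and gives the exact constant in orthogonal designs. Section \ref{disc} lists the ways in which our setting differs from that of \cite{lr}.

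{\it Example 1.} Let the rows of $X$ be normal with covariances $0.3^{|i-j|}$, let the errors be normal, and let $p\asymp n^{3/4}$, as in Scenario 3 of \cite{lr}. The theory there needs $\gamma>3$. Theorem \ref{t3} applies to the usual choice $\gamma=1$ with the residual bootstrap, and bounds the error probability by $n^{-1/4}$ times a power of $\log n$.

The difficulty lies in the overfit dimensions. A model with $k$ noise variables can gain about $k\log n/n$ in cross-validation error, so it must be missing from a larger fraction of the bootstrap paths. We show that a model is absent from the \emph{entire} path when some of its noise variables have very small pilot estimates. The probability of this event can be bounded using two coordinates at a time, so no normal approximation in dimension $p$ is needed.

Section \ref{boot} defines the bootstrap paths, and Section \ref{mf} bounds the model frequencies. The WMF procedure is treated in Section \ref{wmf}. Proofs are collected in Appendix \ref{proofs}.

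\section{Bootstrapping the solution paths}\label{boot}

Fix $\gamma>0$ and $\lambda_2\ge0$, and let $\tilde\beta=(X^TX+\lambda_2I)^{-1}X^Ty$ be the pilot estimate. Up to a factor that does not affect its support, the adaptive Elastic-Net estimator minimizes
\begin{equation}\label{aen}
\|y-X\theta\|^2+\lambda_2\|\theta\|^2+\lambda_1\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|\theta_j| .
\end{equation}
An infinite weight forces its coefficient to be zero. The adaptive LASSO is the case $\lambda_2=0$. By the \emph{path} we mean the collection of supports obtained as $\lambda_1$ ranges over $(0,\infty)$. It can be computed by LARS \cite{lars}. We consider two resampling schemes.

1. {\it Residual bootstrap.} Keep $X^*=X$. Form $y^*$ by adding to the least squares fitted values $n$ independent draws from the centered least squares residuals.

2. {\it Paired bootstrap.} Form $(X^*,y^*)$ from $n$ independent draws from the pairs $(x_i,y_i)$.

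Both the pilot and (\ref{aen}) are computed from $(X^*,y^*)$. The resulting path is $\Pa$, taken to be empty if the pilot is undefined. We write $P^*$ and $E^*$ for probability and expectation given the data.

\section{Finite sample properties of the maximum frequencies}\label{mf}

Draw $B$ resamples. From each path retain one model of each dimension that occurs on it. Any rule may be used, for instance the first or the last such model. Let $\hat F(M)$ be the fraction of resamples that retain $M$. We allow $B=\infty$, in which case $\hat F$ is a $P^*$-probability. The maximum frequency model $M_r$ maximizes $\hat F$ among models of size $r$.

Write $L=\log n$, $m=p-p_0$, $\bg=\min(\gamma,1)$ and $\bar p=p^{1/\bg}$. Fix a partition of the sample into $K\ge2$ folds of equal size. Let $G$, $G_s$ and $G_{-s}$ be the averages of $x_ix_i^T$ over the whole sample, over a fold $s$, and over its complement.

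We need a measure of the influence of single observations. For a positive definite $\Gamma$ define
\[
v_j(\Gamma)=\Gamma_{\A\A}^{-1}e_j\quad(j\in\A),\qquad
v_j(\Gamma)=e_j-\Gamma_{\A\A}^{-1}\Gamma_{\A j}\quad(j\notin\A),
\]
where vectors indexed by $\A$ are padded with zeros. Let $\xi\ge1$ be an upper bound for $\|Xv\|_\infty$ as $v$ ranges over the $O(p)$ vectors
\begin{equation}\label{family}
G^{-1}e_j,\qquad v_j(G),\qquad v_j(G_{-s}),\qquad
v'_{j,s}=(G_{-s})_{\A\A}^{-1}\{G_sv_j(G_{-s})\}_\A .
\end{equation}
Our conditions are the following.

\medskip
(C1) The eigenvalues of every $G_s$ lie in $[2d,D/2]$, where $d>0$.

(C2) $E|\ve_1/\sigma|^q\le Q$ for some $q>2$.

(C3) $\bar p\,\xi^2L^a\le n$ and $\lambda_2(1+\|\beta\|/\sigma)\le\sqrt n/L$. For the paired bootstrap, also $p^2\bar p\,\xi^2L^a\le n$.

(C4) $\displaystyle\sum_{j\in\A}\bigg(\frac{C_0\sigma\sqrt{L/n}}{|\beta_j|}\bigg)^{2\gamma}\le1$.
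\medskip

The exponent $a$ depends only on $(q,\bg)$ and is given in (\ref{ab}). The sufficiently large constant $C_0$, like all the positive constants $c,C$ below, depends only on $(d,D,K,q,Q,\bg)$. In particular, the constants are the same for all $\gamma\ge1$. We assume $n\ge3$.

\begin{remark}\rm
Under (C1) the vectors (\ref{family}) have bounded length, so one can always take $\xi=C\max_i\|x_i\|$. Suppose the rows are drawn from a centered normal law whose covariance has eigenvalues bounded above and below, and $p=o(n)$. Then (C1) holds and $\xi=O(\sqrt L)$ with probability tending to one. Indeed, the vectors (\ref{family}) are functions of the matrices $G_s$. Given these matrices, the part of $Xv$ in each fold is uniform on a sphere of radius $O(\sqrt n)$.
\end{remark}

For $1\le N\le n$ put
\[
\R(N)=\frac{\bar pL^a}{N}+n\Big(\frac{\xi^2L^a}{n}\Big)^{q/2}.
\]

\begin{thm}\label{t1}
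Under (C1)--(C4), with probability at least $1-C\R(n)$,
\[
P^*(\A\in\Pa\text{, and no other model of size $p_0$ is in }\Pa)\ge1-n^{-10}.
\]
\end{thm}

\begin{thm}\label{t2}
Assume (C1)--(C4) and let $1\le N\le n$. With probability at least $1-C\R(N)$,
\[
P^*(M\in\Pa)\le1-\frac{c\,|M\setminus\A|\,L^2}{N}\qquad\text{for all }M\subsetneq\{1,\dots,p\}.
\]
\end{thm}

Theorem \ref{t2} is a quantitative and uniform counterpart of the second assertions of Theorems 1 and 2 in \cite{lr}. Those assertions are derived there from the fact that a certain upper bound does not tend to zero. This does not give a lower bound on the probability of missing a model, so we use a different argument.

\section{The WMF procedure}\label{wmf}
\subsection{Method and error rate}

Let $\hat\beta_{-s,M}$ be the least squares fit of model $M$ outside fold $s$, and put
\[
\MCV_M=\frac1n\sum_s\|y_s-X_s\hat\beta_{-s,M}\|^2 .
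\]
The procedure of \cite{lr} selects $\hat M=M_{\hat r}$, where
\begin{equation}\label{score}
\hat r\in\arg\max_{1\le r\le p-1}\ \hat F(M_r)\exp(-\MCV_{M_r}/\tau).
\end{equation}
There $\tau$ lies between $\sigma^2$ and $2\sigma^2$. We allow any $\tau\in[\sigma^2/2,4\sigma^2]$, possibly depending on the data. The mean squared residual may also be used, since it lies in this interval on the event $\E$ of the appendix.

\begin{thm}\label{t3}
Under (C1)--(C4), for every $1\le B\le\infty$,
\[
P(\hat M\ne\A)\le C\left\{\frac{p^{\max(1,1/\gamma)}(\log n)^a}{\min(n,B)}
+n\Big(\frac{\xi^2(\log n)^a}{n}\Big)^{q/2}\right\}.
\]
\end{thm}

\begin{corollary}\label{cor}
Use the residual bootstrap with $B\ge n$ and $\lambda_2$ as in (C3). Assume (C1), (C2), $\xi=n^{o(1)}$ and $p\le n^\varrho$, where $\bg$ and $\varrho<\bg$ are fixed.
\begin{enumerate}
\item The WMF procedure is consistent if $\beta_{\min}\ge C_0\sigma p_0^{1/(2\gamma)}\sqrt{\log n/n}$. For $\gamma\ge\max(1,\log p)$ it is enough that $\beta_{\min}\ge2C_0\sigma\sqrt{\log n/n}$.
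\item If in addition $\gamma\ge1$, $q\ge4$ and $\xi\le(\log n)^{O(1)}$, then $P(\hat M\ne\A)\le p(\log n)^{O(1)}/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first bound on $\beta_{\min}$ implies (C4), and $p_0^{1/(2\gamma)}\le\sqrt e$ if $\gamma\ge\log p$. Condition (C3) holds for large $n$. Now apply Theorem \ref{t3}.
\end{proof}

Liu and Rao observed in simulations that WMF converges faster than BIC. Corollary \ref{cor} proves such a separation. In an orthogonal design with normal errors and known $\sigma$, BIC with least squares refitting keeps every variable whose squared $z$-statistic exceeds $\log n$. Its error probability is therefore at least $c\min\{1,m/\sqrt{n\log n}\}$. When $m\asymp p\le\sqrt n$, the WMF bound is smaller by a factor $n^{1/2-o(1)}$. Criteria with heavier penalties \cite{cc,ft} are not subject to this lower bound.

\subsection{The exact signal threshold}

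For $0\le\alpha\le\varrho<1$ define
\[
t^*(\varrho,\alpha)=\begin{cases}
\sqrt\varrho+\sqrt\alpha+\sqrt{2(1-\alpha)},& 2\varrho+\alpha\le1,\\[2pt]
\sqrt\alpha+\sqrt{3(1+\varrho-\alpha)},& 2\varrho+\alpha\ge1,\ \ 4\alpha\le1+\varrho,\\[2pt]
2\sqrt{1+\varrho},& 4\alpha\ge1+\varrho .
\end{cases}
\]
Let $\Theta_n(t)$ consist of all $\beta$ with $p_0$ non-zero entries and $\beta_{\min}\ge t\sigma\sqrt{2\log n/n}$.

\begin{thm}\label{t4}
Consider the adaptive LASSO with any $\gamma>0$, the residual bootstrap and $B\ge n$. Suppose the errors are normal, $G_s=I$ for every fold, and $\max|x_{ij}|=n^{o(1)}$. Let $m=n^{\varrho+o(1)}$ and $2\le p_0=n^{\alpha+o(1)}$. Then
\[
\lim_{n\to\infty}\ \sup_{\beta\in\Theta_n(t)}P(\hat M\ne\A)=
\begin{cases}0,&t>t^*(\varrho,\alpha),\\ 1,&t<t^*(\varrho,\alpha).\end{cases}
\]
\end{thm}

For fixed $p$ the transition is at $n\beta_{\min}^2=4\sigma^2\log n$. Thus the requirement $n\beta_{\min}^2/p\to\infty$ in condition (A2) of \cite{lr} does not by itself make (\ref{score}) consistent. For $\varrho>0$, the exact recovery threshold over all selectors is $\sqrt\varrho+\sqrt\alpha$ \cite{bnst}. The WMF procedure therefore attains the optimal order with a strictly larger constant.

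\section{Discussion}\label{disc}

We have bounded the error probability of the WMF procedure, lowered its signal requirement to the best possible order, and shown that $\gamma=1$ works for every $\varrho<1$.

Our setting does not contain that of \cite{lr} in every respect. We assume slightly more than a finite variance, and we impose a bound on $\xi$. For the paired bootstrap, (C3) limits $p$ to about $n^{1/3}$. We also fix three details of the procedure. The pilot is least squares or ridge, rather than a general Elastic-Net fit. Cross-validation uses least squares refits. The adaptive weights are recomputed in each resample, whereas the appendix of \cite{lr} holds them fixed. This last choice is essential to our proof of Theorem \ref{t2}. The case of fixed weights, and the paired bootstrap for larger $p$, are left open.

\appendix
\section{Proofs}\label{proofs}

By scaling, let $\sigma=1$. We may assume that $n$ exceeds a large constant and that the relevant $\R(N)$ is at most one, since otherwise Theorems \ref{t1}--\ref{t3} are trivial. Choose $b\ge\max(3,1/\bg)$, with $(b-1)(2\bg-1)\ge2$ if $\bg>1/2$. For $\gamma\ge1$ one can take $b=3$. Set
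\begin{equation}\label{ab}
a=2b+6+\frac6{q-2},\qquad \Delta=\bar p^{-1/2}L^{-b-1},\qquad\kappa=D/d .
\end{equation}
Write $\mu=\sqrt n\beta$, $\Omega=G^{-1}$, $W=X^T\ve/\sqrt n$ and $Z=\Omega W$. Let $z^*$ be $\sqrt n$ times the bootstrap pilot, and let $G^*=(X^{*T}X^*+\lambda_2I)/n$. Completing the square shows that $\Pa$ is the set of supports, for $\lambda>0$, of the minimizer of
\begin{equation}\label{prob}
\tfrac12(\theta-z)^T\Gamma(\theta-z)+\lambda\sum_jw_j|\theta_j|,
\end{equation}
with $(\Gamma,z)=(G^*,z^*)$ and $w_j=|z_j|^{-\gamma}$.

Besides the scalar inequalities of Bernstein, Chernoff and Paley--Zygmund, we use two published results.

{\it Gaussian coupling} (\cite[Theorem 1.1]{zai}, with Strassen's theorem). A sum $V$ of independent centered vectors in $\mathbb R^k$, each of length at most $R_0$, can be coupled with a centered normal vector $Y$ of the same covariance so that, for a given $x>0$, $P(\|V-Y\|>x)\le C_k\exp\{-x/(C_kR_0)\}$.

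{\it Matrix Bernstein inequality} \cite{tropp}. A sum $V$ of independent centered symmetric $p\times p$ matrices, each of norm at most $R_0$, satisfies $P(\|V\|\ge x)\le2p\exp\{-x^2/(2\|EV^2\|+2R_0x/3)\}$.

\begin{lemma}\label{l1}
Let $\Gamma$ have eigenvalues in $[d,D]$ and let the weights $w_j$ be arbitrary. Let $\theta$ minimize (\ref{prob}), with support $M$, and put $g=\Gamma(z-\theta)$. For every index set $T$,
\[
\max\{d\|z_{M^c}\|,\ \lambda\|w_M\|\}\le\|g\|\le D\|z_T\|+\kappa\lambda\|w_{T^c}\| .
\]
\end{lemma}

\begin{proof}
The KKT conditions give $g_j\theta_j\ge0$ and $|g_j|\le\lambda w_j$, with $|g_j|=\lambda w_j$ on $M$. Also $\|g\|\ge d\|z-\theta\|$. These facts give the lower bound. The upper bound follows from
\[
\|g\|^2/D\le g^T(z-\theta)\le g_T^Tz_T+\lambda\|w_{T^c}\|\,\|z-\theta\|
\le\|g\|\big(\|z_T\|+\lambda\|w_{T^c}\|/d\big).\qedhere
\]
\end{proof}

For an index set $V$, let $z^V$ minimize the quadratic term of (\ref{prob}) among vectors supported on $V$. Put $\zeta=\Gamma(z-z^\A)$, so that $\zeta_\A=0$. For $\nu\ge1$, call $(\Gamma,z)$ \emph{$\nu$-regular} if $\Gamma$ has eigenvalues in $[d,D]$ and
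\begin{equation}\label{reg}
\|z-\mu\|_\infty\le\nu,\qquad\|z^\A-\mu\|_\infty\le\nu,\qquad\|\zeta\|_\infty\le\nu .
\end{equation}
The non-trivial entries in (\ref{reg}) are the inner products of $\Gamma(z-\mu)$ with the vectors $\Gamma^{-1}e_j$ and $v_j(\Gamma)$.

\begin{lemma}\label{l2}
Let $(\Gamma,z)$ be $\nu$-regular and $w_j=|z_j|^{-\gamma}$. Suppose $\sum_{j\in\A}(C_1\nu/|\mu_j|)^{2\gamma}\le1$ for a large enough constant $C_1$. Then $\|w_\A\|\le1$ and $\A$ is on the path. If $M$ is the support at $\lambda$ and $S=M\setminus\A$ has size $k\ge1$, then
\[
\lambda\|w_S\|\le2\kappa\nu\sqrt k\qquad\text{and}\qquad|M|>p_0 .
\]
\end{lemma}

\begin{proof}
On $\A$ we have $|\mu_j|\ge C_1\nu$ and $|z_j|\ge|\mu_j|/2$. Hence $\nu^\gamma\|w_\A\|\le(2/C_1)^{\bg}\le1/(2\kappa)$. This gives $\|w_\A\|\le1$ and
\begin{equation}\label{wts}
w_j\ge\nu^{-\gamma}\ge2\kappa\|w_\A\|\qquad(j\notin\A).
\end{equation}

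To find $\A$ on the path we use the primal--dual construction of \cite{wain}. Take $\lambda=\nu/\|w_\A\|$ and let $\theta$ minimize (\ref{prob}) among vectors supported on $\A$. Its KKT conditions give $\|\theta-z^\A\|\le\nu/d$, so $\theta_j\ne0$ for all $j\in\A$. For $j\notin\A$,
\[
|\{\Gamma(z-\theta)\}_j|\le|\zeta_j|+D\|z^\A-\theta\|\le2\kappa\nu\le\lambda w_j .
\]
Thus $\theta$ is the unrestricted minimizer.

For the last assertion put $V=\A\cup M$ and $U=\A\setminus M$. Since $\Gamma_{VV}(z^V-z^\A)_V=\zeta_V$, we have $\|z^V-z^\A\|\le\nu\sqrt k/d$. In particular $\|z^V_S\|\le\nu\sqrt k/d$. The minimizer at $\lambda$ also solves the problem on $V$ with data $(\Gamma_{VV},z^V,w_V)$. Apply Lemma \ref{l1} to that problem with $T=S$, and use (\ref{wts}):
\[
\|g_V\|\le\kappa\nu\sqrt k+\kappa\lambda\|w_\A\|\le\kappa\nu\sqrt k+\|g_V\|/2 .
\]
So both $\lambda\|w_S\|$ and $d\|z_U^V\|$ are at most $2\kappa\nu\sqrt k$. Consequently
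$(C_1-1)\nu\sqrt{|U|}\le\|z^\A_U\|\le(2\kappa+1)\nu\sqrt k/d$, which gives $|U|<k$ for large $C_1$.
\end{proof}

\begin{lemma}\label{l3}
Assume (C1)--(C3), and put $\phi_j=\exp\{-Z_j^2/(2\Omega_{jj})\}$. There is an event $\E$, determined by the data, with $P(\E^c)\le C\R(n)$ and the following properties.
\begin{enumerate}
\item[(i)] On $\E$, $\|Z\|_\infty\le C\sqrt L$ and $\|Z_{\A^c}\|^2\le C(m+L)$. Also $P(\E\cap\{\phi_j<x\})\le Cx$ for $x\ge1/n$.
\item[(ii)] On $\E$, the pair $(G^*,z^*)$ is $\nu$-regular, with $\nu=C\sqrt L$, with $P^*$-probability at least $1-n^{-10}$.
\item[(iii)] On $\E$, for every set $J$ of at most four indices, $z^*_J$ can be coupled with a vector $Y$ so that $P^*(\|z_J^*-Y\|>\Delta)\le n^{-10}$. The law of $Y$ is a mixture of normal laws, each with mean $(\mu+Z)_J+O(1/L)$ and covariance $\Omega_{JJ}+O(1/L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each use of Bernstein's inequality below has failure probability at most $n^{-30}$, once its constant is large enough. We use it $O(n^4)$ times.

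{\it Linear forms.} Let $H=\{n/(\xi^2L^a)\}^{1/2}$. Then $H\ge\sqrt p$ and $nH^{-q}\le\R(n)\le1$. We include in $\E$ the event $\max|\ve_i|\le H$, which fails with probability at most $QnH^{-q}$. Let $\bar\ve_i$ be $\ve_i1\{|\ve_i|\le H\}$ minus its mean. Its variance is at most one, and on this event
\[
\|\ve-\bar\ve\|\le Q\sqrt nH^{1-q}\le QH/\sqrt n\le CL^{-6}.
\]
Call a non-random $f\in\mathbb R^n$ \emph{admissible} if $\|f\|\le C$ and $\|f\|_\infty\le C\xi\sqrt{L/n}$. Then $H\|f\|_\infty\le CL^{-5}$, so
\begin{equation}\label{bern}
P(|f^T\bar\ve|\ge x)\le2\exp\{-x^2/(2\|f\|^2+CxL^{-5})\}.
\end{equation}
We may therefore require $|f^T\ve|\le C\sqrt L$ on $\E$ for each admissible vector that we use.

Taking $f=X\Omega e_j/\sqrt n$, for which $\|f\|^2=\Omega_{jj}$, gives the first and third claims of (i). For the second, divide $\A^c$ into at most $m/L+1$ blocks of size at most $\lceil L\rceil$. The unit sphere of a block has a $1/2$-net with at most $5n^2$ points, and each point gives an admissible form. Hence each block contributes at most $CL$ to $\|Z_{\A^c}\|^2$.

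{\it Residuals.} Let $\hat\ve$ be the vector of least squares residuals, centered in the case of the residual bootstrap. The constant vector with entries $n^{-1/2}$ is admissible, and $Z^TGZ\le CpL$. Thus $\|\hat\ve-\ve\|^2\le CpL$ and $\|\hat\ve\|_\infty\le CH\sqrt L$.

Put $H_0=L^{3/(q-2)}$. For non-random weights with $\sum|h_i|\le C$ and $\max|h_i|\le C\xi^2/n$, we may require on $\E$ that
\begin{equation}\label{quad}
\sum_ih_i\hat\ve_i^2=\sum_ih_i+O(1/L),\qquad
\sum_i|h_i|\hat\ve_i^21\{|\hat\ve_i|>H_0\}\le CL^{-3}.
\end{equation}
To see this, first replace $\hat\ve_i$ by $\ve_i1\{|\ve_i|\le H\}$ and $H_0$ by $H_0/2$. The means then satisfy (\ref{quad}) by (C2). The summands and the total variance are at most $CL^{-a}$, so Bernstein's inequality applies. To return to $\hat\ve$, use $\sum|h_i|(\hat\ve_i-\ve_i)^2\le C\xi^2pL/n\le CL^{1-a}$, the Cauchy--Schwarz inequality, and
\[
\hat\ve_i^21\{|\hat\ve_i|>H_0\}\le4\ve_i^21\{|\ve_i|>H_0/2\}+4(\hat\ve_i-\ve_i)^2 .
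\]

{\it Regularity.} Let $\eta=\lambda_2/n$ and $R=(G+\eta I)^{-1}$. Let $\ve_i^*$ be the residual attached to the $i$th resampled observation. Put $W^*=n^{-1/2}\sum_ix_i^*\ve_i^*$, whose summands are independent and centered under $P^*$ in both schemes. Then
\[
z^*=\mu+Z+G^{*-1}\{W^*-\eta(\mu+Z)\}.
\]
Let $z^\circ$ be the same expression with $R$ in place of $G^{*-1}$. For the residual bootstrap $z^\circ=z^*$. By (C3), $\eta\|\mu\|+\eta\|Z\|\le C/L$.

We have $\|x_i\|\le D\|\Omega x_i\|\le C\xi\sqrt p$. The vectors $Re_j$ and $v_j(G+\eta I)$ are within $C\eta$ of members of (\ref{family}), so each of them satisfies $\|Xv\|_\infty\le C\xi$. We impose (\ref{quad}) for $h_i=1/n$ and for $h_i=(x_i^Tv)(x_i^T\tilde v)/n$, where $v,\tilde v$ are any two of these vectors. Then $v^TW$ is an admissible form, and $v^TW^*$ has variance at most $C$ and summands at most $CL^{-5}$. Since $(G+\eta I)(z^\circ-\mu)=W+W^*-\eta\mu$, Bernstein's inequality gives (ii) for $(G+\eta I,z^\circ)$. By (\ref{quad}), the covariance of $RW^*$ is $RGR+O(1/L)=\Omega+O(1/L)$ entrywise.

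{\it Coupling.} Let $V_i=n^{-1/2}(Rx_i^*)_J\,\ve_i^*$ and $\chi_i=1\{|\ve_i^*|>H_0\}$. Note that $P^*(\chi_i=1)\le1/2$. Condition on the $\sigma$-field $\mathcal F$ generated by all the pairs $(\chi_i,\chi_iV_i)$.

The vectors $E^*(V_i\mid\mathcal F)$ are independent, centered and bounded by $CL^{-5}$. Their second moments are at most $2E^*\chi_i\|V_i\|^2$, and these sum to at most $CL^{-3}$ by (\ref{quad}). By Bernstein's inequality, the conditional mean of $\sum V_i$ is $O(1/L)$.

The conditional covariance is $\sum_i(1-\chi_i)\mathrm{Cov}^*(V_i\mid\chi_i=0)$. By the law of total covariance its expectation is $\Omega_{JJ}+O(1/L)$. Its summands are independent and bounded by $C\xi^2H_0^2/n\le CL^{-12}$, and their norms have total mean at most $C$. By Bernstein's inequality it equals $\Omega_{JJ}+O(1/L)$.

Given $\mathcal F$, the centered summands are independent and bounded by $C\xi H_0/\sqrt n\le C\Delta/L^2$. The Gaussian coupling now gives (iii) for $z^\circ$, with $\Delta/2$ in place of $\Delta$.

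{\it The paired bootstrap.} The matrix Bernstein inequality gives $\|G^*-G-\eta I\|\le C\xi\sqrt{pL/n}=o(1)$. The coordinate bounds above give $\|W^*\|+\|z^\circ-\mu\|\le C\sqrt{pL}$. The entries in (\ref{reg}) are linear in $z-\mu$, with coefficient vectors that are bounded and Lipschitz in $\Gamma$. Passing from $(G+\eta I,z^\circ)$ to $(G^*,z^*)$ therefore changes $z$, and each of these entries, by at most $Cp\xi L/\sqrt n\le\Delta/2$. The last inequality is from (C3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For large $C_0$, (C4) implies the hypothesis of Lemma \ref{l2} with $\nu$ as in Lemma \ref{l3}(ii). The two lemmas give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
{\it Step 1: an event for the data.} Put $\delta_k=k^{-1/(2\bg)}L^{-b}$. Let $\E'$ be the part of $\E$ on which, for every power of two $k\le m$, fewer than $k/2$ indices $j\notin\A$ have $\phi_j<L^4/(N\delta_{2k})$. By Lemma \ref{l3}(i) and Markov's inequality,
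\[
P(\E\setminus\E')\le\sum_k\frac{CmL^{4+b}k^{1/(2\bg)-1}}N\le\frac{C\bar pL^{5+b}}N\le C\R(N).
\]

Fix data in $\E'$. Fix a model $M\ne\{1,\dots,p\}$ for which $S=M\setminus\A$ has size $k\ge1$. Put
\[
\delta=\delta_k,\qquad S'=\{j\in S:\phi_j\ge1/n\},\qquad\pi_j=\delta\phi_j,\qquad\Pi=\sum_{j\in S'}\pi_j .
\]
Using the power of two in $(k/2,k]$, we see that at least half of $S$ has $\phi_j\ge L^4/(N\delta)$. Hence
\begin{equation}\label{Pi}
\Pi\ge kL^4/(2N).
\end{equation}
If $m\ge L$, Lemma \ref{l3}(i) shows that all but $m/4$ noise variables have $|Z_j|\le C$. Therefore
\begin{equation}\label{Pi2}
\Pi\ge cm\delta\qquad\text{if }m\ge L\text{ and }k>m/2 .
\end{equation}

{\it Step 2: small pilot estimates.} Let $E_j=\{|z_j^*|\le\delta\}$. For $j\in S'$ and $i\ne j$,
\begin{align}
&c\pi_j\le P^*(E_j)\le C\pi_j,\label{e1}\\
&P^*(|z_i^*|\le x\mid E_j)\le Cx\qquad(x\ge\delta),\label{e2}\\
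&P^*(E_i\cap E_j)\le C\pi_i\pi_j\qquad(i\in S',\ |\Omega_{ij}|\le1/L).\label{e3}
\end{align}
To prove these, consider one normal component of the mixture in Lemma \ref{l3}(iii). Since $\|Z\|_\infty\le C\sqrt L$, changes of order $1/L$ in the argument, mean or covariance alter its log density near the origin by $O(1)$. So $Y_j$ has density of order $\phi_j$ on $[-2\delta,2\delta]$. In the case (\ref{e3}), the pair $(Y_i,Y_j)$ has density of order $\phi_i\phi_j$ on $[-2\delta,2\delta]^2$. In all cases, the conditional variance of $Y_i$ given $Y_j$ is bounded below. These facts transfer to $z^*$ because $\Delta\le\delta/2$, $\delta\ge n^{-1/2}$ and $\pi_j\ge n^{-3/2}$.

Suppose that $\mathcal H$ is an event with $P^*(\mathcal H\mid E_j)\ge1/2$ for all $j\in S'$. Put $\mathcal N=\sum_{j\in S'}1_{E_j\cap\mathcal H}$, so that $E^*\mathcal N\ge c\Pi$. Since $\sum_i\Omega_{ij}^2\le C$, each $j$ has at most $CL^2$ indices $i$ with $|\Omega_{ij}|>1/L$. Thus $E^*\mathcal N^2\le C(\Pi^2+L^2\Pi)$. The Paley--Zygmund inequality and (\ref{Pi}) give
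\begin{equation}\label{pz}
P^*\{\mathcal N\ge\max(1,c\Pi)\}\ge c\min(1,\Pi/L^2)\ge ckL^2/N .
\end{equation}
It remains to choose $\mathcal H$ so that $M\notin\Pa$ on the event in (\ref{pz}). In both cases below, $\mathcal H$ includes $\nu$-regularity, which fails with conditional probability at most $n^{-8}$. We let $x_0\in(0,1)$ be a small constant.

{\it Step 3: the case $k\le m/2$.} At least $m/2$ noise variables lie outside $M$. Let $\mathcal H$ require that at least half of them have $|z_i^*|>x_0$. By (\ref{e2}) and Markov's inequality, $P^*(\mathcal H\mid E_j)\ge1/2$.

Suppose the event in (\ref{pz}) occurs and $M$ is the support at some $\lambda$. Put $t=x_0/(4\kappa)$ and $T=\{i\notin\A:|z_i^*|\le t\}$. Lemma \ref{l1} and $\|w_\A\|\le1$ give
\[
dx_0\sqrt m/2\le Dt\sqrt m+\kappa\lambda t^{-\gamma}\sqrt{m+1},
\]
so $\lambda\ge ct^\gamma$. Some $j\in S$ has $w_j\ge\delta^{-\gamma}$. By Lemma \ref{l2},
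\[
t^{\bg}\sqrt k\,L^{b\bg}=(t/\delta)^{\bg}\le(t/\delta)^\gamma\le C\lambda\|w_S\|\le C\sqrt{kL}.
\]
This is impossible for large $n$, because $b\bg\ge1$.

{\it Step 4: the case $k>m/2$.} Fix any $i_0\notin M$ and put
\[
\vartheta=\min(1,2\bg),\qquad t=(mL^2)^{-1/(2+\vartheta)},\qquad
\Psi=\sum_{i\notin\A}\min(1,t/|z_i^*|)^\vartheta .
\]
Then $t/\delta\ge L^{b-1}/2$ and $mt^\vartheta L=1/(t^2L)\ge1$. By (\ref{e2}),
\[
E^*(\Psi\mid E_j)\le1+m\int_0^1\min(1,Ctx^{-1/\vartheta})\,dx\le Cmt^\vartheta L .
\]
Let $\mathcal H$ require $|z^*_{i_0}|>x_0$ and $\Psi\le C'mt^\vartheta L$. For a large constant $C'$ we have $P^*(\mathcal H\mid E_j)\ge1/2$.

Again suppose the event in (\ref{pz}) occurs and $M$ is the support at $\lambda$. For $T=\{i\notin\A:|z_i^*|\le t\}$,
\[
\|z_T^*\|^2\le t^2\Psi\le C/L,\qquad t^{2\gamma}\|w_{T^c}\|^2\le\Psi+1 .
\]
In Lemma \ref{l1} we have $\|g\|\ge dx_0$, so $D\|z^*_T\|\le\|g\|/2$. That lemma then yields $\|w_S\|\le2\kappa\|w_{T^c}\|$. It follows that
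\begin{equation}\label{contra}
\mathcal N(t/\delta)^{2\bg}\le t^{2\gamma}\|w_S\|^2\le Cmt^\vartheta L .
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $\bg\le1/2$, then $\mathcal N\ge1$ and (\ref{contra}) give $kL^{2b\bg}\le CmL$.
\item If $\bg>1/2$ and $m<L$, they give $L^b\le1/\delta\le CL^2$.
\item If $\bg>1/2$ and $m\ge L$, then $\mathcal N\ge cm\delta$ by (\ref{Pi2}), and (\ref{contra}) gives $(t/\delta)^{2\bg-1}\le CL$.
\end{itemize}
Each conclusion is false for large $n$, by the choice of $b$. Hence $M\notin\Pa$ on the event in (\ref{pz}).
\end{proof}

\begin{lemma}\label{l4}
Assume (C1)--(C4). There is a constant $C_2>0$ such that, with probability at least $1-C\R(n)$, every model $M$ satisfies
\[
\MCV_M-\MCV_\A\ge C_2\big(2|\A\setminus M|-|M\setminus\A|\big)L/n .
\]
\end{lemma}

\begin{proof}
Fix a fold $s$. Write $v_j=v_j(G_{-s})$ and $\hat e=y_s-X_s\hat\beta_{-s,\A}$. Direct calculation gives
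\begin{align*}
\hat e^TX_sv_j&=\ve_s^TX_sv_j-(K-1)^{-1}\ve_{-s}^TX_{-s}v'_{j,s},\\
n(\hat\beta_{-s,\A}-\beta)_j&=K(K-1)^{-1}\ve_{-s}^TX_{-s}v_j\qquad(j\in\A).
\end{align*}
After division by $\sqrt n$ these are admissible forms. By (\ref{bern}) and the truncation preceding it, all of them are then at most $C\sqrt L$ in absolute value, with the required probability.

Let $S=M\setminus\A$, $U=\A\setminus M$ and $\psi=\sqrt n(\hat\beta_{-s,M}-\hat\beta_{-s,\A})$. The normal equations give $(G_{-s}\psi)_j=0$ on $\A\cap M$. Hence
\[
\psi=\sum_{j\in S}\psi_jv_j+\sum_{j\in U}(G_{-s}\psi)_jv_j .
\]
Indeed, the two sides agree outside $\A$, and their images under $G_{-s}$ agree on $\A$. The contribution of fold $s$ to $n(\MCV_M-\MCV_\A)$ is therefore
\[
\frac{\|X_s\psi\|^2}n-\frac{2\hat e^TX_s\psi}{\sqrt n}
\ge\frac{2d}K\|\psi\|^2-C\sqrt{L(|S|+|U|)}\,\|\psi\|
\ge\frac dK\|\psi\|^2-CL(|S|+|U|).
\]
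Finally, $\|\psi\|^2\ge\|\psi_U\|^2\ge(C_0-C)^2L|U|$ by (C4). The constants $C$ here do not depend on $C_0$. Summing over the folds and taking $C_0$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Take $N=\min(n,B)$ and work on the events of Theorems \ref{t1} and \ref{t2} and Lemma \ref{l4}. By Markov's inequality, $\hat F(\A)\ge1-1/n$ except with conditional probability $n^{-9}$. In that case $M_{p_0}=\A$.

Consider the models with $p_0<|M|<p$ and $|M\setminus\A|=k$. They have $|\A\setminus M|<k$, so there are at most $p^{2k}$ of them. By Theorem \ref{t2} and Chernoff's inequality, each satisfies $\hat F(M)\le1-ckL^2/n$ except with conditional probability $e^{-ckL^2}$. Since $\sum_{k\ge1}p^{2k}e^{-ckL^2}\le1/n$, we may assume this for all such models. When $B=\infty$ these bounds on $\hat F$ are immediate.

Now divide the score of $M$ in (\ref{score}) by that of $\A$ and apply Lemma \ref{l4}. For $p_0<|M|<p$ the ratio is at most
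\[
\exp\{(-ckL^2+CkL+2)/n\}<1 .
\]
For $|M|<p_0$ we have $|\A\setminus M|>|M\setminus\A|$, and the ratio is at most $\exp\{(-cL+2)/n\}<1$. Hence $\hat M=\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Here (\ref{prob}) is solved by soft thresholding. A non-empty proper model $M$ is in $\Pa$ exactly when $\min_{j\in M}|z_j^*|>\max_{j\notin M}|z_j^*|$. The path is nested and does not depend on $\gamma$, so we apply Lemma \ref{l3} with $\gamma=1$ and $q=4$, and work on $\E$. The $Z_j$ are independent standard normal variables. Put $\ell=\sqrt{2L}$, $z=\mu+Z$ and $Z^*=z^*-z$. Statements below about the data and about $\hat F$ hold with probability tending to one, uniformly in $\beta$. Constants may now also depend on $(t,\varrho,\alpha)$.

{\it Step 1: preliminary formulas.} Let $z_{j,s}$ be $\sqrt n$ times the least squares coefficient computed from fold $s$ alone. The coefficient from the complementary sample is $z_j-(z_{j,s}-z_j)/(K-1)$ on the same scale. Expanding the squares gives
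\begin{equation}\label{cv}
n\,\MCV_M=\|y\|^2-\sum_{j\in M}\Lambda_j,\qquad
\Lambda_j=z_j^2-\frac{2K-1}{(K-1)^2}\,Q_j,
\end{equation}
where $Q_j=K^{-1}\sum_s(z_{j,s}-z_j)^2\sim\chi^2_{K-1}$. The coefficient of $Q_j$ is at most $3$.

Prescribe a direction for each coordinate. Say that $j$ \emph{moves by} $x\in[0,1]$ if $Z_j^*$, measured in that direction, lies in $[x\ell,x\ell+1]$. By Lemma \ref{l3}(iii), up to four such events on distinct coordinates have joint $P^*$-probability within constant factors of the product of their standard normal probabilities, which are $n^{-x^2+o(1)}$. Let $I,J$ be disjoint and non-empty. The second moment inequality, applied to the product of the numbers of moves in $I$ and in $J$, gives
\begin{multline}\label{move}
P^*(\text{some $i\in I$ moves by $x$ and some $j\in J$ moves by $x'$})\\
\ge n^{-o(1)}\min(1,|I|n^{-x^2})\min(1,|J|n^{-x'^2}),
\end{multline}
uniformly in all these choices. Lemma \ref{l3}(iii) also gives, for $i\ne j$ and bounded $x\ge0$,
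\begin{equation}\label{tail}
P^*(|Z_i^*|+|Z_j^*|\ge x\ell)\le n^{-x^2/2+o(1)}+n^{-10}.
\end{equation}

Let $u>0$ solve $\min(u^2,\varrho)+\min(u^2,\alpha)+2u^2=1+\varrho$. Put $u_0=\min(u,\sqrt\varrho)$ and $u_1=\min(u,\sqrt\alpha)$. The three cases $u\ge\sqrt\varrho$, $\sqrt\alpha\le u\le\sqrt\varrho$ and $u\le\sqrt\alpha$ show that $t^*=u_0+u_1+2u$. Moreover $u^2\ge(1+\varrho)/4>\varrho/2$. This implies $t^*>\sqrt\varrho+\sqrt\alpha$ and $t^*\ge2\sqrt{2\alpha}$.

{\it Step 2: failure for $t<t^*$.} Choose a small $\epsilon>0$ with $t^*-5\epsilon\ge t$. Let $\mu_1=30\ell$, and let the other $p_0-1$ non-zero entries of $\mu$ equal $(t^*-5\epsilon)\ell$. Put
\[
I=\{i\in\A\setminus\{1\}:|Z_i+u_1\ell|\le\epsilon\ell\},\qquad
J=\{j\notin\A:|Z_j-u_0\ell|\le\epsilon\ell\}.
\]
Their sizes are binomial. Both sets are non-empty, with $|I|\ge n^{\alpha-u_1^2-o(1)}$ and $|J|\ge n^{\varrho-u_0^2-o(1)}$.

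Suppose some $i\in I$ moves down by $u-\epsilon$ and some $j\in J$ moves up by $u-\epsilon$. Then $0<z_i^*\le(u_0+u-3\epsilon)\ell<z_j^*$, so $\A\notin\Pa$. We have $u_0^2+u^2>\varrho$ and $u_1^2+u^2>\alpha$. For small $\epsilon$, (\ref{move}) therefore gives
\[
P^*(\A\notin\Pa)\ge n^{\alpha+\varrho-u_0^2-u_1^2-2(u-\epsilon)^2-o(1)}\ge2n^{\alpha-1+\omega}
\]
for some $\omega>0$. Since $B\ge n$, it follows that $\hat F(\A)\le1-n^{\alpha-1+\omega}$.

On the other hand, $\hat F(\{1\})\ge1-1/n$ by (\ref{tail}), and $\MCV_{\{1\}}-\MCV_\A\le Cp_0L/n=n^{\alpha-1+o(1)}$ by (\ref{cv}). So $\{1\}$ has a higher score than $\A$, and $\hat M\ne\A$.

{\it Step 3: the true model for $t>t^*$.} We may assume $t<20$. Consider the minimum of
\[
x^2+x'^2+\tfrac12(t-x-x')_+^2\qquad\text{over }0\le x\le\sqrt\varrho,\quad0\le x'\le\sqrt\alpha .
\]
At $t=t^*$, convexity and the first order conditions show that it is attained at $(u_0,u_1)$ and equals $1+\varrho$. It is strictly increasing for $t\ge t^*$. Hence, for some $\omega\in(0,1)$ and all small $\epsilon$, it exceeds $1+\varrho+2\omega$ even if both upper limits are increased by $\epsilon$.

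We have $|Z_j|\le(\sqrt\varrho+\epsilon)\ell$ outside $\A$. On $\A$ we have $|Z_i|\le(\sqrt\alpha+\epsilon)\ell$ and $Q_i\le(\alpha+\epsilon)\ell^2$. Since $t>(1+\sqrt3)\sqrt\alpha$, for small $\epsilon$ this gives
\begin{equation}\label{gain}
\Lambda_i\ge cL\quad(i\in\A),\qquad\Lambda_j\le CL\quad(j\notin\A).
\end{equation}

Call $i\in\A$ strong if $|\mu_i|\ge20\ell$. Divide the other elements of $\A$ into a bounded number of bins, in each of which $|\mu_i|/\ell$ lies in an interval $[t',t'+\epsilon]$ with $t'\ge t$. For $\G\subset\A$, let $\hat q(\G)$ be the fraction of resamples in which $\min_{i\in\G}|z_i^*|\le\max_{j\notin\A}|z_j^*|$.

The inequality $|z_i^*|\le|z_j^*|$ requires $|Z_i^*|+|Z_j^*|\ge|\mu_i|-|Z_i|-|Z_j|$. Apply (\ref{tail}), integrate over $(Z_i,Z_j)$ in the ranges above, and sum over the pairs. The expectation of $\hat q(\G)$, restricted to our event, is at most $|\G|n^{-1-2\omega+o(1)}$. For the set of strong variables it is $O(n^{-8})$. By Markov's inequality,
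\begin{equation}\label{qhat}
\hat q(\G)\le|\G|n^{-1-\omega}\ \text{ for every bin }\G,\qquad\hat q(\text{strong variables})\le n^{-2}.
\end{equation}
In particular $\hat F(\A)\ge1-n^{\varrho-1}$, and $M_{p_0}=\A$.

{\it Step 4: competing models.} Call each bin a group, and regard $\A^c$ as one more group, with $t'=0$. For a group $\G$ write $|\G|=n^{x^2}$ with $x\ge0$. All its members have $|Z_i|\le(x+\epsilon)\ell$, and at least half have $|Z_i|\le\epsilon\ell$.

Suppose $M$ contains part, but not all, of a group $\G$. One of $\G\cap M$ and $\G\setminus M$ contains a set $J$ of at least $|\G|/4$ indices with $|Z_j|\le\epsilon\ell$. Pick $i$ in the other part.
\begin{itemize}
\item If $J\cap M=\emptyset$, let some $j\in J$ move away from the origin by $x+4\epsilon$, and let $i$ move by $0$. Then $|z_j^*|\ge(t'+x+3\epsilon)\ell>|z_i^*|$.
\item If $J\subset M$ and $\G$ is a bin, let some $j\in J$ move towards the origin by $x$, and let $i$ move away from it by $4\epsilon$. Since $x\le\sqrt\alpha+o(1)$, we get $|z_j^*|\le(t'-x+2\epsilon)\ell<|z_i^*|$.
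\item If $J\subset M$ and $\G=\A^c$, let some $j\in J$ move by $0$, and let $i$ move away from the origin by $4\epsilon$. Again $|z_j^*|<|z_i^*|$.
\end{itemize}
In each case $M\notin\Pa$, and (\ref{move}) gives $P^*(M\notin\Pa)\ge n^{-9\epsilon}$ for small $\epsilon$. Take $9\epsilon<1-\varrho$. Chernoff's inequality and a union bound over $2^p$ models give $\hat F(M)\le1-n^{-9\epsilon}/2$ for all these $M$. By (\ref{cv}) and (\ref{gain}), no model has a prediction weight more than $e^{CpL/n}$ times that of $\A$. Hence all these models score less than $\A$.

Now let $M\ne\A$ be a proper model that splits no group. If it contains $\A^c$, then it is not nested with $\A$. Thus $\hat F(M)\le1-\hat F(\A)$, and $M$ scores less than $\A$.

Otherwise $M\subsetneq\A$, and $U=\A\setminus M$ consists of whole bins and strong variables. If $M\in\Pa$ but $\A\notin\Pa$, then some $i\in U$ has $|z_i^*|\le\max_{j\notin\A}|z_j^*|$. By (\ref{qhat}),
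\[
\hat F(M)-\hat F(\A)\le2|U|n^{-1-\omega}.
\]
By (\ref{gain}), $\MCV_M-\MCV_\A\ge c|U|L/n$. So $M$ scores less than $\A$ in this case too, and $\hat M=\A$.
\end{proof}

\end{document}
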